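# Scalar ARMA Estimation under Exogenous Additive Outliers at Unknown Dates: A Threshold of One Third

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much contamination ARMA estimation can tolerate when the outlier dates are unknown. We consider scalar causal ARMA processes with no moving-average roots in the open unit disc. The innovations are i.i.d., and their unknown law has no atoms and a finite moment of some positive order. The outliers are additive and independent of the clean process, with arbitrary sizes and serial pattern. We construct a single estimator of the ARMA filter that is consistent, for all orders, whenever the contaminated fraction is bounded by a constant below one third. It needs neither an outlier-free subsample nor a bound on outlier magnitudes. The constant cannot be improved for this class. At every fraction above one third, two distinct invertible MA(2) models with Laplace innovations can generate exactly the same contaminated process. For $d$-dimensional series, identification can fail at every fraction above $1/d$. No convergence rate or efficient algorithm is claimed.

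## 1 Introduction

An additive outlier alters one observation of a time series, but it enters every residual whose filter reaches that observation. Classical robust estimators limit the resulting bias (Fox, 1972; Denby and Martin, 1979; Martin and Yohai, 1986; Muler, Peña and Yohai, 2009). They do not in general remove it when a fixed fraction of the sample is contaminated. It is therefore natural to ask when the clean dynamics can be recovered exactly in large samples, without a model for the outliers.

Yang and Sandberg (2026) pose this question and answer it through patch removal, which discards each suspect date together with the next $\kappa$ residuals. Their Assumption 3 bounds the contaminated fraction by a constant below one half. Consistency rests on two further conditions. Their Assumption 4 supplies a retained subset that is asymptotically free of outliers. When a moving-average component is present, their Assumption 5 ties the outlier magnitudes to $\kappa$. They verify their stability condition for vanishing trimming proportions, and they regard sparsity as a substantive limitation, since frequent outliers may be confused with the dynamics.

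We locate the point at which this confusion becomes unavoidable. The setting is a scalar ARMA process with i.i.d. atomless innovations having some finite moment, observed with additive outliers that are independent of it. Below a contaminated fraction of $1/3$, a bound on the fraction is enough. The filter can be estimated consistently without knowing the dates, magnitudes or frequency of the outliers, the model orders, or the innovation law (Theorems 1 and 2). Above $1/3$, no estimator is consistent throughout the class, even if the model is known to be an invertible MA(2) with standard Laplace innovations (Theorem 3). We also show that no positive threshold is valid in all dimensions (Theorem 4). These results do not contain those of Yang and Sandberg, whose high-level conditions also allow vector series, innovative outliers and dependent contamination.

For unknown dates, the closest consistency result we know is that of Bhatia, Jain, Kamalaruban and Kar (2016). It covers Gaussian AR($p$) models with $O(T/(p\log T))$ outliers among $T$ observations, which is a vanishing fraction. Ruwanpathirana and Tyagi (2026) treat Gaussian VAR(1) models and let the outlier values depend on the data. Their error bound does not vanish at a fixed fraction. For independent observations, consistency at a fixed fraction of mean shifts is known for Gaussian location and scale (Cai and Jin, 2010; Comminges, Collier, Ndaoud and Tsybakov, 2021; Kotekal and Gao, 2024). It is also known for the location of other base laws (Diakonikolas, Iakovidis, Kane and Liu, 2026; Kalavasis, Kothari, Li and Zampetakis, 2026). We borrow from that literature the observation that sparse shifts change the modulus of a characteristic function by a bounded factor.

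The difficulty in a dynamic model is that this observation fails for long windows, every one of which may contain an outlier. Moreover, the innovation law is unknown and its characteristic function may vanish. Our proof uses the finite-difference method of the Darmois–Skitovich theorem (see Kagan, Linnik and Rao, 1973) and the stability argument of Hyers (1941). To make the threshold independent of the orders, we combine the spaced autoregressive filters used in temporal aggregation (Amemiya and Wu, 1972) with the multiple recurrence theorem of Furstenberg (1977).

Section 2 sets out the model. Section 3 gives the identification and consistency results. Section 4 shows how far their assumptions are needed, and Section 5 concludes. All proofs are in the Appendix.

## 2 Contamination at Unknown Dates

Let the clean scalar process be the stationary solution of

$$\phi(L)x_t=\theta(L)\varepsilon_t,\qquad x_t=\psi(L)\varepsilon_t=\sum_{j\ge0}\psi_j\varepsilon_{t-j}.\tag{2.1}$$

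The filter $\psi=\theta/\phi$ is *admissible* if $\phi$ and $\theta$ are real polynomials with constant term one, $\phi$ has no zeros in $|z|\le1$, and $\theta$ has no zeros in $|z|<1$. Moving-average unit roots are allowed. We put $\psi_j=0$ for $j<0$ and $\|\psi\|_1=\sum_j|\psi_j|$. An asterisk marks true values.

**Assumption 1 (Innovations).** (i) The $\varepsilon_t$ are i.i.d., and $E|\varepsilon_t|^\gamma<\infty$ for some $\gamma\in(0,1]$. (ii) Their law has no atoms.

The observations are

$$y_t=x_t+s_t,\qquad s_t=\delta_t\zeta_t,\qquad t=1,\dots,T,\tag{2.2}$$

where $\delta_t\in\{0,1\}$ marks an outlier and $\zeta_t$ is its size. Neither is observed. Let $\mathcal S_T(\alpha)$ be the set of vectors in $\mathbb R^T$ with at most $\alpha T$ nonzero entries.

**Assumption 2 (Exogeneity).** The vector $(s_1,\dots,s_T)$ is independent of $\{\varepsilon_t\}$.

**Assumption 3 (Contaminated fraction).** For some $\alpha<1/3$, $\Pr\{(s_1,\dots,s_T)\in\mathcal S_T(\alpha)\}\to1$.

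The contamination may be deterministic, periodic or clustered, and its law may change with $T$. Outliers may be too small to detect, or they may diverge at any speed. Assumption 2 does exclude replacement outliers, whose additive size depends on $x_t$. Innovative outliers in the sense of Yang and Sandberg (2026) are covered for pure moving averages, where they coincide with additive outliers.

## 3 Estimation without a Retained Subset

We first show that the law of the contaminated process determines the filter. We then turn this into an estimator by fitting the clean model and the contamination jointly.

### 3.1 Identification

To accommodate diverging outliers, let $\bar{\mathbb R}=\mathbb R\cup\{\infty\}$ be the one-point compactification of the line, with $x+\infty=\infty$.

**Definition 1 (Contaminated model).** A *model* is a triple $\mathbf m=(\psi,\mu,\nu)$. Here $\psi$ is an admissible filter, $\mu$ is an innovation law satisfying Assumption 1(i), and $\nu$ is the law of a stationary $\bar{\mathbb R}$-valued process $\{s_t\}$. The *rate* of the model is $\nu(s_0\neq0)$. We write $P_{\mathbf m}$ for the law of $\{x_t+s_t\}$ when $x$ and $s$ are independent.

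Stationarity of $\nu$ does not restrict the data in (2.2). Stationary laws arise below by averaging over time.

**Theorem 1 (Identification below one third).** *Let $\mathbf m=(\psi,\mu,\nu)$ and $\mathbf m'=(\psi',\mu',\nu')$ be models with rates below $1/3$, and suppose that $\mu$ has no atoms. If $P_{\mathbf m}=P_{\mathbf m'}$, then $\psi=\psi'$.*

The role of the number three is easiest to see for two moving averages whose larger order is $q$. The observations at dates $0$ and $q$ share at most one innovation in each model. A third date $k$ with $\psi_k\ne\psi'_k$ distinguishes the effects of that innovation in the two models. Below one third, any three dates are simultaneously clean with positive probability.

An autoregressive factor $\prod_l(1-\rho_lL)$ cannot simply be filtered out, because the filter multiplies the number of contaminated dates. This is the residual propagation studied by Yang and Sandberg (2026). We use instead

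$$c_n(L)=\prod_l(1-\rho_l^nL^n),\tag{3.1}$$

which cancels the same factor for every $n\ge1$. By multiple recurrence, some spacing $n$ makes all the dates required by this filter clean with positive probability. The threshold therefore does not fall as the orders grow.

### 3.2 A minimum distance criterion

The map $\chi(y)=(y-\mathrm i)/(y+\mathrm i)$, with $\chi(\infty)=1$, is a homeomorphism from $\bar{\mathbb R}$ to the unit circle. For $l\ge1$ and $\mathbf j=(j_1,\dots,j_l)\in\mathbb Z^l$, define

$$g_{\mathbf j}(y_1,\dots,y_l)=\prod_{t=1}^l\chi(y_t)^{j_t},\qquad \hat g_{\mathbf j}=\frac1T\sum_{t=0}^{T-l}g_{\mathbf j}(y_{t+1},\dots,y_{t+l}),$$

where an empty sum is zero. With weights $\omega_{\mathbf j}=4^{-l-\|\mathbf j\|_1}$, the criterion is

$$Q_T(\mathbf m)=\sum_{\mathbf j}\omega_{\mathbf j}\Big|\hat g_{\mathbf j}-\int g_{\mathbf j}\,dP_{\mathbf m}\Big|.\tag{3.2}$$

For an integer $K\ge3$, let $\mathcal M_K$ consist of the models such that

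- $\phi$ and $\theta$ have degrees at most $K$, and $\phi$ has no zeros in $|z|<1+1/K$;
- $E|\varepsilon_t|^{1/K}\le K$;
- the rate is at most $1/3-1/K$.

Filters carry the $\ell^1$ topology and laws the weak topology. Fix a dense sequence in each $\mathcal M_K$.

**Definition 2 (Estimator).** Take the smallest $K$ for which a member of the chosen sequence satisfies $Q_T<T^{-1/4}$. Let $\hat\psi_T$ be the filter of the first such member. If no such $K$ exists, put $\hat\psi_T=1$.

### 3.3 Consistency under contamination

**Theorem 2 (Consistency at unknown dates).** *Let $\psi^*$ be admissible and let Assumption 1 hold. For every $\alpha<1/3$ and $\eta>0$,*

$$\sup_{s\in\mathcal S_T(\alpha)}\Pr\big(\|\hat\psi_T-\psi^*\|_1\ge\eta\big)\longrightarrow0.\tag{3.3}$$

The convergence is pointwise in the clean model and uniform over the dates and sizes of the outliers.

**Corollary 1 (Consistency for the parameters).** *For an admissible $\psi^*$ and under Assumptions 1–3, $\|\hat\psi_T-\psi^*\|_1\to0$ in probability. Suppose also that $\phi^*$ and $\theta^*$ are coprime with known degrees $p$ and $q$. If Definition 2 is restricted to degrees at most $p$ and $q$, the fitted coefficients converge in probability to those of $\phi^*$ and $\theta^*$.*

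## 4 Sharpness of the assumptions

We begin with the contaminated fraction.

**Theorem 3 (Failure above one third).** *Let $0<a<b<1$, let $\mu$ be the Laplace law with density $e^{-|x|}/2$, and consider the invertible filters*

$$\psi(z)=1+az+abz^2,\qquad \psi'(z)=1+bz+abz^2.\tag{4.1}$$

*There are stationary ergodic real-valued contamination processes, with laws $\nu$ and $\nu'$ and finite moments of all orders, such that $P_{(\psi,\mu,\nu)}=P_{(\psi',\mu,\nu')}$ and both rates are at most $\frac13+\frac83(1-a)$.*

The construction places an outlier at every third date. On the remaining dates, the impulse responses of the two models agree up to a permutation and a rescaling. The lack of memory of the exponential law allows a few more outliers to absorb the rescaling exactly.

**Corollary 2 (No consistent estimator above one third).** *For every $\alpha>1/3$ there are filters $\psi\neq\psi'$ of the form (4.1) such that, with Laplace innovations, every sequence of estimators $\tilde\psi_T$ satisfies*

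$$\liminf_{T\to\infty}\ \max_{\psi^*\in\{\psi,\psi'\}}\ \sup_{s\in\mathcal S_T(\alpha)}\Pr\Big(\|\tilde\psi_T-\psi^*\|_1\ge\tfrac12\|\psi-\psi'\|_1\Big)\ge\frac12.$$

Thus, under Assumptions 1 and 2, the threshold is exactly $1/3$ for every class of admissible filters that contains the invertible MA(2) filters.

The example also shows when knowledge of the dates matters. If the dates are known and the fraction is at most $\alpha<1/2$, at least $(1-2\alpha)T-k$ pairs at lag $k$ are clean. Averaging over those pairs estimates the autocovariances, as in Parzen (1963), and separates the two filters in (4.1). Between one third and one half, an assumption supplying the dates therefore cannot simply be dropped.

The next result explains the restriction to scalar series. For a vector series, the rate is the probability that the vector $s_0$ is nonzero.

**Theorem 4 (Failure in higher dimensions).** *Let $d\ge2$ and $\alpha>1/d$. There are two distinct invertible $d$-dimensional VMA(1) models, with a common innovation law having a density and finite variance, whose contaminated versions have the same law. The contamination is additive, stationary, independent of the clean process, and of rate at most $\alpha$.*

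Hence Theorem 1 does not extend to $d\ge4$. Finally, two elementary examples, included for completeness, show that Assumptions 1(ii) and 2 cannot be omitted.

**Proposition 1.** *For every $\alpha>0$, the conclusion of Theorem 1 can fail with both rates at most $\alpha$ if (i) both innovation laws may have atoms, or (ii) the contamination may depend on the clean process.*

## 5 Conclusion

For scalar ARMA models under Assumptions 1 and 2, consistent estimation does not require the outliers to be located, bounded or asymptotically rare. Any contaminated fraction below one third can be tolerated, whatever the orders. Above one third, the clean filter may cease to be identified.

Several questions remain. We have not settled the fraction $1/3$ itself. For the subclasses with moving-average order at most one, we know only that the threshold is at least $1/3$. For vector series we have proved an upper bound on the threshold, with no matching positive result. Innovative outliers in models with an autoregressive part are not covered.

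The estimator also has practical limitations. It searches over infinite-dimensional classes, and the proof gives no convergence rate. Slow rates should be expected, since the optimal rate for the variance is logarithmic already for independent Gaussian data with a fixed fraction of mean shifts (Comminges et al., 2021; Kotekal and Gao, 2024). Where outliers can be located reliably, patch removal remains the practical choice.

## Appendix A: Proofs

Throughout, $u$ and $v$ are finitely supported real sequences on $\mathbb Z$. We write $\mathbf e_t$ for the unit vectors and $\mathbb R^V$ for the sequences supported on $V$. Define

$$\lambda_j(u)=\sum_tu_t\psi_{t-j},\qquad f(t)=|Ee^{\mathrm it\varepsilon_0}|,\qquad \Phi(u)=|Ee^{\mathrm i\langle u,x\rangle}|=\prod_{j\in\mathbb Z}f(\lambda_j(u)).$$

Primes denote the same objects for the second model. We have $1-f(t)\le C|t|^\gamma$, and $\lambda_j(u)$ decays geometrically in $|j|$. Hence $\Phi(u)=0$ only if one of its factors vanishes.

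We use the multiple recurrence theorem of Furstenberg (1977) in the following form. If $\tau$ is an invertible measure-preserving map of a probability space, $\Pr(B)>0$ and $r\ge0$, then $\Pr(\bigcap_{|i|\le r}\tau^{in}B)>0$ for some $n\ge1$.

In Lemmas 1–3, both models have rates below $1/3$ and $P_{\mathbf m}=P_{\mathbf m'}$. Atoms are allowed, so these lemmas are symmetric in the two models. They concern the inequalities

$$c\,\Phi(u)\le\Phi'(u)\quad\text{and}\quad c\,\Phi'(u)\le\Phi(u).\tag{A.1}$$

**Lemma 1.** *Let $0\in S\subset\mathbb Z$, $|S|\le3$, and $r\ge0$. There is $n\ge1$ such that $V=S+\{in:|i|\le r\}$ has the following properties.*

*(a) For some $c,h_0>0$, (A.1) holds at $u=t\mathbf e_0+v$ for all $t\in\mathbb R$ and all $v\in\mathbb R^V$ with $|v|\le h_0$.*

*(b) For each subspace $W\subset\mathbb R^V$ there are $c,h_0,R>0$ such that every point of $W$ lies within distance $R$ of the centre of a ball in $W$ of radius $h_0$ on which (A.1) holds.*

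*Proof.* The random set $J=\{t:y_t=\infty\}=\{t:s_t=\infty\}$ has the same law in both models. Let $H$ be an event determined by $J$ that has positive probability and implies $J\cap V=\emptyset$. Independence of the clean process and the contamination gives

$$\Phi(u)\,\big|E(e^{\mathrm i\langle u,s\rangle}\mid H)\big|=\Phi'(u)\,\big|E(e^{\mathrm i\langle u,s'\rangle}\mid H)\big|,\qquad u\in\mathbb R^V.\tag{A.2}$$

A lower bound $c$ on the conditional factor on the left gives the first inequality in (A.1). A lower bound on the one on the right gives the second. Different events $H$ may be used for the two inequalities.

Put $\beta=\Pr(0\in J)$ and $A=\{J\cap S=\emptyset\}$. Then $\Pr(A)\ge1-3\beta$, so

$$\Pr(s_0\ne0,\ A)\le\Pr(s_0\neq0)-\beta<\tfrac13-\beta\le\tfrac13\Pr(A).$$

It follows that $A_1=A\cap\{\Pr(s_0\ne0\mid J)\le1/3\}$ has positive probability. So does the corresponding event $A_2$ for $s'$. By the union bound, $A_3=\{s=0\text{ on }S\}$ and $A_4=\{s'=0\text{ on }S\}$ also have positive probability. Apply multiple recurrence to $A_1\times\dots\times A_4$ in the product of the four shift systems. This gives one $n$ for which all four events $H_l=\bigcap_{|i|\le r}\tau^{in}A_l$ have positive probability, where $\tau$ is the shift.

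(a) The event $H_1$ is determined by $J$, is contained in $A_1$, and implies $J\cap V=\emptyset$. Hence $\Pr(s_0\ne0\mid H_1)\le1/3$, and $|E(e^{\mathrm its_0}\mid H_1)|\ge1/3$ for all $t$. A characteristic function on $\mathbb R^V$ is uniformly continuous. The bound $1/6$ therefore holds at $t\mathbf e_0+v$ for small $v$, uniformly in $t$. The same argument applies to $H_2$ and $s'$.

(b) Take $H=\{J\cap V=\emptyset\}$. Since $H_3$ and $H_4$ have positive probability, both conditional laws in (A.2) have an atom at the origin. Let $g$ be the product of their characteristic functions, restricted to $W$. It is the characteristic function of a random vector $Z$ in $W$ with $\pi_0=\Pr(Z=0)>0$. In orthonormal coordinates, the average of $g$ over the cube with centre $u$ and half-side $\ell$ is

$$E\Big[e^{\mathrm i\langle u,Z\rangle}\prod_i\frac{\sin(\ell Z_i)}{\ell Z_i}\Big].$$

By dominated convergence, this tends to $\pi_0$ as $\ell\to\infty$, uniformly in $u$. For a fixed large $\ell$, every such cube thus contains a point where $|g|\ge\pi_0/2$. By uniform continuity, $|g|\ge\pi_0/4$ on a ball of fixed radius around that point. Both conditional factors in (A.2) are at least $\pi_0/4$ on that ball. ∎

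**Lemma 2.** *If $\psi\ne\psi'$, then $f$ and $f'$ have no zeros.*

*Proof.* Suppose that one of them has a zero. By Lemma 1(a), $\Phi(t\mathbf e_0)$ and $\Phi'(t\mathbf e_0)$ vanish for the same $t$. Since $\psi_0=\psi_0'=1$, both $f$ and $f'$ have zeros. Let $z$ and $z'$ be the smallest positive ones.

Let $I$ be the finite set of indices at which $|\psi_i|$ attains its maximum $\|\psi\|_\infty$. Put

$$M(v)=\max_{i\in I}\frac{\lambda_{-i}(v)}{\psi_i}=\max_{i\in I}\sum_tv_t\frac{\psi_{i+t}}{\psi_i},$$

and define $I'$ and $M'$ in the same way. Let $v$ have at most two nonzero entries. For small $h\ge0$, the first positive zero of $t\mapsto\Phi(t(\mathbf e_0+hv))$ is

$$\frac{z}{\max_i|\psi_i+h\lambda_{-i}(v)|}=\frac{z}{\|\psi\|_\infty(1+hM(v))}.$$

This zero and its primed counterpart stay bounded as $h\to0$. Lemma 1(a) then shows that they coincide for all small $h$. Hence $M(v)=M'(v)$.

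Let $i_0=\min I$ and $i_0'=\min I'$. We claim that

$$\psi_{i_0+l}/\psi_{i_0}=\psi'_{i_0'+l}/\psi'_{i_0'}\qquad\text{for all }l\in\mathbb Z.\tag{A.3}$$

By symmetry, assume that $k=\max I-i_0\ge\max I'-i_0'$. If $k=0$, both sets are singletons, and $v=\mathbf e_l$ gives (A.3).

If $k>0$, let $\epsilon=\psi_{i_0+k}/\psi_{i_0}\in\{-1,1\}$. Then $M(\epsilon\mathbf e_k)=1$. This maximum is attained only at $i_0$, because $i+k\notin I$ for $i>i_0$. Consequently $M'(\epsilon\mathbf e_k)=1$, and for the same reason this value can be attained only at $i_0'$. The maximisers are unchanged at $v=\epsilon\mathbf e_k+\eta\mathbf e_l$ for small $\eta>0$. The equality $M(v)=M'(v)$ now gives (A.3).

Both sequences have first nonzero coefficient one, at index zero. Thus (A.3) forces $i_0=i_0'$ and $\psi=\psi'$, a contradiction. ∎

When $\psi\ne\psi'$, we may therefore define the continuous even functions $G=-\log f$ and $G'=-\log f'$, and

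$$D(u)=\log\frac{\Phi'(u)}{\Phi(u)}=\sum_jG(\lambda_j(u))-\sum_jG'(\lambda_j'(u)).$$

The series converge absolutely, and (A.1) states that $|D(u)|\le\log(1/c)$.

**Lemma 3.** *If $\psi\ne\psi'$, there are $\sigma,\sigma'\ge0$ such that $G(t)-\sigma t^2$ and $G'(t)-\sigma't^2$ are bounded on $\mathbb R$.*

*Proof.* Write $\Delta_vF(u)=F(u+v)-F(u)$. Call a function $F$ on a finite-dimensional space *tame* if, for some $h_0>0$, the differences $\Delta_{v_1}\Delta_{v_2}\Delta_{v_3}F(u)$ are bounded over all $u$ and all $|v_i|\le h_0$. The same then holds for every $h_0$, since $\Delta_{2v}F(u)=\Delta_vF(u)+\Delta_vF(u+v)$.

*Step 1: isolating one innovation.* Write $\phi(z)\phi'(z)=\prod_{l=1}^r(1-\rho_lz)$ with all $\rho_l\ne0$, and define $c_n$ by (3.1). It is a real polynomial in $z^n$, of degree $rn$ in $z$, and it is divisible by $\phi\phi'$. Hence $a=c_n\psi$ and $a'=c_n\psi'$ are polynomials with constant term one. Their degrees are

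$$N=rn+m,\quad N'=rn+m',\qquad\text{where } m=\deg\theta-\deg\phi,\quad m'=\deg\theta'-\deg\phi'.$$

Define $w_t$ by $\langle w_t,x\rangle=c_n(L)x_t$. It is supported on $\{t,t-n,\dots,t-rn\}$, and

$$\lambda_j(w_t)=a_{t-j},\qquad\lambda_j'(w_t)=a'_{t-j}.$$

Let $k$ be the first index with $\psi_k\ne\psi_k'$. Then $a_k-a_k'=\psi_k-\psi_k'\neq0$ for every $n$.

By symmetry, assume $m\ge m'$. Take $n$ and $V$ from Lemma 1 with $S=\{0,k,m\}$. The vectors

$$v_1=w_0,\qquad v_2=\frac{w_N}{a_N},\qquad v_3=\frac{w_k-a_k'w_0}{a_k-a_k'}$$

belong to $\mathbb R^V$ and satisfy $\lambda_0(v_i)=1$. Every other functional vanishes on at least one of them. Indeed, $\lambda_j$ and $\lambda_j'$ vanish on $v_1$ for $j>0$ and on $v_2$ for $j<0$, while $\lambda_0'(v_3)=0$. Therefore

$$\Delta_{h_1v_1}\Delta_{h_2v_2}\Delta_{h_3v_3}D(u)=\Delta_{h_1}\Delta_{h_2}\Delta_{h_3}G(\lambda_0(u)).\tag{A.4}$$

Apply Lemma 1 a second time, with $S=\{0,m'\}$. With the resulting value of $n$, put $v_1'=v_3'=w_0$ and $v_2'=w_{N'}/a'_{N'}$. These vectors are supported on the new set $V$. Among the primed functionals, only $\lambda_0'$ is nonzero on all three, and $\lambda_0'(v_i')=1$. Hence

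$$\Delta_{h_1v_1'}\Delta_{h_2v_2'}\Delta_{h_3v_3'}D(u)=-\Delta_{h_1}\Delta_{h_2}\Delta_{h_3}G'(\lambda_0'(u))+\mathcal R.\tag{A.5}$$

Here $\mathcal R$ is a sum of a fixed finite number of third differences of $G$, whose steps are fixed multiples of $h_1,h_2,h_3$.

*Step 2: small steps.* Put $u=t\mathbf e_0$, so that $\lambda_0(u)=\lambda_0'(u)=t$. By Lemma 1(a), the left sides of (A.4) and (A.5) are bounded over all $t$ and all small $h_i$. Thus (A.4) shows that $G$ is tame. Then (A.5) shows that $G'$ is tame.

*Step 3: arbitrary steps.* Let $W$ be the span of the $v_i$ or the span of the $v_i'$. Only finitely many $\lambda_j$ and $\lambda_j'$ are nonzero on $W$, so $D$ is tame on $W$.

Given $u\in W$, let $u_0$ be the centre supplied by Lemma 1(b). Put $v=(u-u_0)/\ell$ with $\ell=\lceil2R/h_0\rceil+2$. The sequence $D(u_0+iv)$, $0\le i\le\ell$, has bounded third differences. Its first three terms are at most $\log(1/c)$ in absolute value. Its last term $D(u)$ is therefore bounded by a constant independent of $u$.

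Now take $u=tv_1$ in (A.4), and then $u=tv_1'$ in (A.5). It follows that the third differences of $G$ and $G'$ are bounded uniformly over all points and all steps.

*Step 4: the quadratic part.* Since $G$ is even and $G(0)=0$, the function $\Delta_t^3G(-t)=G(2t)-4G(t)$ is bounded. As in Hyers (1941), the functions $4^{-l}G(2^lt)$ then converge uniformly to a continuous function $G_\infty\ge0$, and $G-G_\infty$ is bounded. The limit is even, vanishes at zero and has vanishing third differences. Hence $G_\infty(jh)=j^2G_\infty(h)$ for integers $j$, and continuity gives $G_\infty(t)=\sigma t^2$. The same argument applies to $G'$. ∎

**Proof of Theorem 1.** Suppose that $\psi\ne\psi'$. By Wiener's lemma,

$$\lim_{R\to\infty}\frac1{2R}\int_{-R}^Rf(t)^2\,dt=\sum_x\mu(\{x\})^2=0.$$

Thus $G$ is unbounded, and $\sigma>0$ in Lemma 3. Combining that lemma with $1-f(t)\le C|t|^\gamma$ gives $|G(t)-\sigma t^2|\le C\min(1,|t|^\gamma)$. A bound of the same form holds for $G'$. The filter coefficients decay geometrically, so for fixed $k$ and $h$,

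$$D(t\mathbf e_0+h\mathbf e_k)=\sigma\sum_{i\in\mathbb Z}(t\psi_i+h\psi_{i+k})^2-\sigma'\sum_{i\in\mathbb Z}(t\psi_i'+h\psi'_{i+k})^2+O(\log t)$$

as $t\to\infty$. For small $h\neq0$, the left side is bounded by Lemma 1(a) with $S=\{0,k\}$. The coefficients of $t^2$ and $t$ must vanish. Hence

$$\sigma\sum_i\psi_i\psi_{i+k}=\sigma'\sum_i\psi_i'\psi'_{i+k}\qquad\text{for all }k.$$

It follows that $\sigma'>0$ and $\sigma|\psi(z)|^2=\sigma'|\psi'(z)|^2$ on $|z|=1$.

The rational function $\psi/\psi'$ thus has constant nonzero modulus on the unit circle. By admissibility, it has no zeros or poles inside the circle. The maximum principle, applied to the function and its reciprocal, shows that it is constant. Its value at zero is one, which contradicts $\psi\ne\psi'$. ∎

**Proof of Theorem 2.** *Compactness.* The classes $\mathcal M_K$ increase with $K$, since $|x|^{1/(K+1)}\le1+|x|^{1/K}$. Each is a compact metric space, for the following reasons. The permitted coefficient vectors form a compact set, on which $\psi_j$ is continuous and decays at a uniform geometric rate. The moment bound defines a tight and closed set of innovation laws. The stationary laws on the compact space $\bar{\mathbb R}^{\mathbb Z}$ form a compact set, and the rate bound is a closed condition because $\{s_0\ne0\}$ is open.

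The map $\mathbf m\mapsto P_{\mathbf m}$ is continuous on $\mathcal M_K$. To see this, note that addition is continuous on $\mathbb R\times\bar{\mathbb R}$, and that

$$E\Big|\sum_{j>I}\psi_j\varepsilon_{t-j}\Big|^{1/K}\le K\sum_{j>I}|\psi_j|^{1/K}\longrightarrow0$$

uniformly on $\mathcal M_K$ as $I\to\infty$. Consequently $Q_T$ is continuous, and so is

$$\operatorname{dist}(\mathbf m,\mathbf m')=\sum_{\mathbf j}\omega_{\mathbf j}\Big|\int g_{\mathbf j}\,d(P_{\mathbf m}-P_{\mathbf m'})\Big|.$$

Fourier coefficients determine a law on a torus. Hence $\operatorname{dist}$ vanishes only when $P_{\mathbf m}=P_{\mathbf m'}$.

*A model that fits.* Fix $s\in\mathcal S_T(\alpha)$. Extend it with period $T$, apply a uniform random shift, and call the resulting stationary law $\nu_s$. The model $\mathbf m_s=(\psi^*,\mu^*,\nu_s)$ belongs to $\mathcal M_{K_0}$ for some $K_0$ that does not depend on $T$ or $s$. Stationarity of $x$ gives

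$$\Big|E\hat g_{\mathbf j}-\int g_{\mathbf j}\,dP_{\mathbf m_s}\Big|\le\frac lT.$$

We have $|\chi(y)-\chi(y')|\le2\min(1,|y-y'|)\le2|y-y'|^{\gamma/2}$. Replacing $\varepsilon_i$ by an independent copy $\tilde\varepsilon_i$ therefore changes $\hat g_{\mathbf j}$ by at most

$$\frac{2\|\mathbf j\|_1}{T}\,|\varepsilon_i-\tilde\varepsilon_i|^{\gamma/2}\,b_i,\qquad b_i=\sum_{t=1}^T|\psi^*_{t-i}|^{\gamma/2}.$$

Here $\sup_ib_i\le C$ and $\sum_ib_i\le CT$. The Efron–Stein inequality (Steele, 1986) bounds the variance by half the sum of the expected squared changes. Hence $E|\hat g_{\mathbf j}-E\hat g_{\mathbf j}|^2\le C\|\mathbf j\|_1^2/T$.

Since $\sum_{\mathbf j}\omega_{\mathbf j}(l+\|\mathbf j\|_1)<\infty$, we obtain $EQ_T(\mathbf m_s)\le CT^{-1/2}$, with $C$ independent of $s$. With probability at least $1-CT^{-1/4}$, therefore, $Q_T(\mathbf m_s)<T^{-1/4}$. On this event, continuity and density show that Definition 2 selects a model $\hat{\mathbf m}\in\mathcal M_{K_0}$, and

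$$\operatorname{dist}(\mathbf m_s,\hat{\mathbf m})<2T^{-1/4}.\tag{A.6}$$

*Separation.* Consider the pairs of models in $\mathcal M_{K_0}$ of the form $\mathbf m=(\psi^*,\mu^*,\nu)$ and $\mathbf m'=(\psi',\mu',\nu')$, with $\|\psi'-\psi^*\|_1\ge\eta$. They form a compact set. By Theorem 1, $\operatorname{dist}$ is positive on this set, so it is bounded away from zero there. For all large $T$, (A.6) thus implies $\|\hat\psi_T-\psi^*\|_1<\eta$, whatever $s$ is. ∎

**Proof of Corollary 1.** Condition on $(s_1,\dots,s_T)$ and apply Theorem 2. The proof of that theorem is unchanged when the degrees are restricted. With probability tending to one, the fitted coefficients then lie in a fixed compact set on which $(\phi,\theta)\mapsto\psi$ is continuous. By coprimality, $(\phi^*,\theta^*)$ is the only point of this set that is mapped to $\psi^*$. Convergence of the filter therefore implies convergence of the coefficients. ∎

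**Proof of Theorem 3.** Both filters are invertible, because $ab<1$ and $a,b<1+ab$. For finitely supported sequences, write $A\equiv B$ if $A-B$ is supported on $3\mathbb Z$. In the distributional identities below, all summands are independent and $\varepsilon$ has the Laplace law.

*An exchange identity.* Suppose that $A\equiv\rho B$ with $0<\rho<1$, and that $B$ has two nonzero entries outside $3\mathbb Z$. Write $A=\rho B+(1-\rho)Z$, where $Z$ is supported on $3\mathbb Z$. Let $\xi$ be standard exponential, so that $\xi A$ has characteristic function $\Lambda_A(u)=(1-\mathrm i\langle u,A\rangle)^{-1}$. From $1/\Lambda_A=\rho/\Lambda_B+(1-\rho)/\Lambda_Z$ we obtain

$$\Lambda_A\,\big[\rho\Lambda_Z+(1-\rho)\Lambda_B\big]=\Lambda_B\Lambda_Z.$$

The bracket is the characteristic function of a vector equal to $\xi Z$ with probability $\rho$ and to $\xi B$ otherwise. Let $R$ be the difference of two independent copies of this vector. Since $|\Lambda_A|^2$ is the characteristic function of $\varepsilon A$, taking squared moduli gives

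$$\varepsilon A+R\overset d=\varepsilon B+N,\tag{A.7}$$

where $N$ is a Laplace multiple of $Z$. The vector $N$ is supported on $3\mathbb Z$. The expected number of nonzero entries of $R$ outside $3\mathbb Z$ is at most $4(1-\rho)$.

*Matching the impulse responses.* Write $x=\sum_j\varepsilon_jC_j$ and $x'=\sum_j\varepsilon_jC_j'$, where

$$C_j=\mathbf e_j+a\mathbf e_{j+1}+ab\,\mathbf e_{j+2},\qquad C_j'=\mathbf e_j+b\mathbf e_{j+1}+ab\,\mathbf e_{j+2}.$$

With $B_0=a^{-1}\mathbf e_2+b\mathbf e_4$, we have

$$C_0\equiv aC_1',\qquad C_0'\equiv bC_1,\qquad C_2\equiv aB_0,\qquad C_2'\equiv aB_0.$$

Applying (A.7) to these four relations yields

$$\varepsilon C_0+R_1\overset d=\varepsilon C_1'+N_1,\qquad \varepsilon C_1+N_2\overset d=\varepsilon C_0'+R_2,$$

$$\varepsilon C_2+R_3+N_4\overset d=\varepsilon B_0+N_3+N_4\overset d=\varepsilon C_2'+R_4+N_3.$$

Put $U=R_1+N_2+R_3+N_4$ and $U'=N_1+R_2+N_3+R_4$. Adding the identities gives

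$$\sum_{j=0}^2\varepsilon_jC_j+U\overset d=\sum_{j=0}^2\varepsilon_jC_j'+U'.\tag{A.8}$$

Both $U$ and $U'$ are supported on $\{0,\dots,4\}$ and have finite moments of all orders. Each has on average at most $8(1-a)$ nonzero entries outside $3\mathbb Z$.

Let $s$ be the sum of independent copies of $U$, translated by all multiples of three. Define $s'$ from $U'$ in the same way. Each coordinate involves finitely many terms, so (A.8) gives $x+s\overset d=x'+s'$.

Finally, shift $s$ and $s'$ by an independent uniform element of $\{0,1,2\}$. Equality in law is preserved because $x$ and $x'$ are stationary. The shifted processes are stationary, with rates at most $\{1+8(1-a)\}/3$. They are ergodic, because before the random shift their blocks of length three are a finite-range function of an i.i.d. sequence. ∎

**Proof of Corollary 2.** Choose $a$ with $\frac13+\frac83(1-a)<\alpha$, and any $b\in(a,1)$. Under the common law in Theorem 3, the two error probabilities add up to at least one, by the triangle inequality. By the ergodic theorem, each contamination vector belongs to $\mathcal S_T(\alpha)$ with probability tending to one. Conditioning on the contamination gives the result. ∎

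**Proof of Theorem 4.** We use the classical fact that distinct characteristic functions can agree on an interval (see Feller, 1971, Chapter XV). Fix $\epsilon\in(0,1)$ with $1/d+2\epsilon\le\alpha$.

*The innovations.* Let $\xi$ have density proportional to $\{\sin(x/4)/x\}^4$. It has finite variance, and its characteristic function vanishes outside $[-1,1]$.

Let $g$ be the Student density with three degrees of freedom. Let $\tilde\eta$ equal zero with probability $1-\epsilon$ and have density $g$ otherwise. Choose a smooth, even, compactly supported function $w$ equal to one on $[-2d,2d]$. Let $r_h$ be the inverse Fourier transform of $(1-e^{-hu^2})w(u)$. This function is real and even, integrates to zero, and tends to zero in the Schwartz space as $h\downarrow0$. Hence $|r_h|\le\epsilon g$ for small $h$. If $n_h$ is the $N(0,2h)$ density, then

$$(1-\epsilon)(n_h+r_h)+\epsilon g$$

is the density of a variable $\eta$ with finite variance. Its characteristic function $F$ agrees with that of $\tilde\eta$ on $[-2d,2d]$.

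Let $\varepsilon_t$ have independent coordinates, the first $d-1$ distributed as $\xi$ and the last as $\eta$.

*The models.* For $b\in\{0,1/2\}$, let $x_t=\varepsilon_t+\Theta_b\varepsilon_{t-1}$. The matrix $\Theta_b$ maps the $i$th basis vector to the $(i+1)$th for $i<d$, and multiplies the last basis vector by $b$. Its eigenvalues lie in $\{0,b\}$, so both models are invertible.

Add independent copies of $\xi$ to all coordinates at the dates in $d\mathbb Z$. In model $b$, also add $\tilde\eta_t+(\frac12-b)\tilde\eta_{t-1}$ to the last coordinate, where the $\tilde\eta_t$ are independent copies of $\tilde\eta$.

In the characteristic function of the observed process at $u=(u_{t,i})$, the variables distributed as $\xi$ contribute a factor $\Gamma(u)$ that does not depend on $b$. This factor vanishes unless

$$|u_{t,i}+u_{t+1,i+1}|\le1\quad(t\in\mathbb Z,\ i<d),\qquad |u_{t,i}|\le1\quad(t\in d\mathbb Z,\ i\le d).$$

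Each diagonal $(t+1,1),\dots,(t+d,d)$ contains a date in $d\mathbb Z$. Hence $\Gamma(u)\ne0$ implies $|u_{t,d}|\le d$ for all $t$. For such $u$, the characteristic functions of $\eta$ and $\tilde\eta$ are evaluated only where they agree. Both models therefore have the characteristic function

$$\Gamma(u)\prod_tF(u_{t,d})\,F\big(u_{t,d}+\tfrac12u_{t+1,d}\big).$$

A uniform random shift in $\{0,\dots,d-1\}$ makes the contamination stationary and preserves equality in law. Its rate is at most $1/d+2\epsilon$. ∎

**Proof of Proposition 1.** We may assume $\alpha<1/3$.

(i) Let the innovations be zero with probability $1-\alpha/2$ and standard normal otherwise. Take $\psi=1$ and $\psi'=1+z/2$. Let $s$ be an independent copy of $x'$, and let $s'$ be an independent copy of $x$. Both rates are at most $\alpha$, and $x+s\overset d=x'+s'$.

(ii) Let $x_t'=\varepsilon_t+\alpha\varepsilon_{t-1}$ with standard normal innovations. Given the past, $x_t'$ has law $N(\alpha\varepsilon_{t-1},1)$. Using fresh randomisation at each date, couple it maximally with a variable $x_t$ whose conditional law is $N(0,1)$. Then $x$ is i.i.d. Gaussian, the pair $(x,x')$ is stationary, and

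$$\Pr(x_t\ne x_t')\le\frac{\alpha E|\varepsilon_{t-1}|}{\sqrt{2\pi}}\le\alpha.$$

Take $s=x'-x$ and $s'=0$. ∎
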